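\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\vp}{\varphi}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Pseudolinear set-valued functions and shadow systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Minty variational principle of Crespi, Rocca and Schrage applies to set-valued functions whose linear scalarizations are all pseudoconvex and pseudoconcave. We ask which functions these are. Let $F$ have compact convex values, satisfy the hypotheses of that principle at every point of a vector space, and have a point that is not a weak minimizer. If $F$ depends on at least two variables, all its scalarizations are concave. If it depends on at least three, it is a shadow system: up to the ordering cone, its values are parallel projections of a single convex set. With exactly two variables there are other examples. The laws by which their level lines can turn along a segment of weights are precisely the diffeomorphisms $\alpha$ with $\log\alpha'\in H^1$. In every case, the weak minimizers are those of a linear vector optimization problem.
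\end{abstract}

\section{Introduction}

For a scalar objective, a solution of the Minty variational inequality is a minimizer under semicontinuity alone. Vector objectives require some generalized convexity as well \cite{Gia}, and in finite dimensions pseudoconvexity of the scalarizations is enough \cite{CGR}. Versions for set optimization appear in \cite{CHS} and \cite{CRS}. The latter paper treats weak minimizers of a set-valued function $F$ into a locally convex space ordered by a solid cone $C$. Its main result, \cite[Theorem 3.1]{CRS}, requires every scalarization
\[
\vp_w(x)=\inf\{w(y): y\in F(x)\},\qquad w\in C^+\setminus\{0\},
\]
to be both pseudoconvex and pseudoconcave along the segments issuing from the point being tested.

A scalar function with both properties is called pseudolinear, and such functions are well understood, see \cite{CC,Rap,TP}. Those defined on a whole vector space are monotone transforms of linear functionals. The hypothesis of \cite{CRS}, however, concerns a family of them, tied together by the concavity of $w\mapsto\vp_w(x)$. This leads to our question: \emph{which set-valued functions satisfy the hypothesis at every point of the space?}

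One might expect a large class, since each weight $w$ comes with its own functional and its own monotone transform. We show that the class is rigid, unless every point is a weak minimizer. Let $r$ be the number of variables on which $F(x)+C$ really depends. If $r=1$, these sets are nested. If $r\ge2$, all scalarizations are concave. If $r\geq3$, then
\begin{equation}\label{eq:shadow}
F(x)+C=\{y+\mu Tx:(y,\mu)\in K\}
\end{equation}
for a linear operator $T$ and a convex set $K$ on which $\mu\ge0$. Families of this form are the multiparameter version of the shadow systems of Rogers and Shephard \cite{RS,She}. For $r=2$ the representation \eqref{eq:shadow} can fail, and we determine exactly how the level lines of $\vp_w$ can turn as $w$ runs through a segment. No differentiability is assumed, and both spaces may have infinite dimension.

The closest earlier result known to us is the classification, by Bianchi, Hadjisavvas and Schaible \cite{BHS}, of the operators on $\R^n$ that are pseudomonotone together with their negatives. It concerns one single-valued operator. That quasiconvexity can force convexity in the presence of additional structure is familiar from the theorem of Debreu and Koopmans on separable sums \cite{DK}. One step of our argument is a form of the fundamental theorem of projective geometry, essentially the one in \cite{BGSS}. The main new step is a discrete energy estimate, which gives the regularity needed both for that step and for concavity.

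Section 2 fixes the setting and collects the tools. Section 3 contains the structure theorems, the examples showing that they are sharp, and the consequences for vector optimization and for variational inequalities. Section 4 summarizes the classification. Two auxiliary results of a known type are proved in the appendix in the form we need.

\section{Preliminaries}

Let $X$ be a real vector space with algebraic dual $X'$, and let $Y$ be a locally convex Hausdorff space. Let $C\subsetneq Y$ be a closed convex cone with positive dual cone $C^+$, and let $e\in\Int C$. The set of weights
\[
W^*=\{w\in C^+: w(e)=1\}
\]
is convex, equicontinuous and weak$^*$ compact. It always carries the weak$^*$ topology.

\emph{Throughout, $F$ assigns a nonempty compact convex set $F(x)\subseteq Y$ to every $x\in X$, and $F$ is upper Hausdorff continuous on every segment.} If $Y$ is complete, nonconvex compact values may be replaced by their closed convex hulls, which have the same scalarizations.

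Each $\vp_w$ is then real-valued and lower semicontinuous (l.s.c.) on segments. For fixed $x$, the function $w\mapsto\vp_w(x)$ is concave and continuous on $W^*$ \cite[Lemma 2.16]{CRS}. By separation,
\begin{equation}\label{eq:dual}
F(x)+C=\{y\in Y: w(y)\ge\vp_w(x)\text{ for all }w\in W^*\}.
\end{equation}
As in \cite{CRS}, $A\ll B$ means that $B+U\subseteq A+C$ for some neighborhood $U$ of $0$. By \cite[Proposition 2.2 and Remark 2.5]{CRS},
\begin{equation}\label{eq:ll}
F(x)\ll F(x')\iff \vp_w(x)<\vp_w(x')\text{ for all }w\in W^*.
\end{equation}
A point $x_0\in S\subseteq X$ is a \emph{weak minimizer on $S$} if no $x\in S$ satisfies $F(x)\ll F(x_0)$. We call $F$ \emph{nontrivial} if some point is not a weak minimizer on $X$.

The lower Dini derivative of $\vp:X\to\R$ is
\[
\vp^\downarrow(x,u)=\liminf_{t\downarrow0}\frac{\vp(x+tu)-\vp(x)}t .
\]
The function $\vp$ is \emph{pseudoconvex} if $\vp(x')<\vp(x)$ implies $\vp^\downarrow(x,x'-x)<0$. It is \emph{pseudoconcave} if $\vp(x')>\vp(x)$ implies $\vp^\downarrow(x,x'-x)>0$.

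\begin{definition}
$F$ is \emph{pseudolinear} if every $\vp_w$, $w\in W^*$, is pseudoconvex and pseudoconcave. It is \emph{quasilinear} if every $\vp_w$ is quasiconvex and quasiconcave.
\end{definition}

Thus $F$ is pseudolinear exactly when the hypotheses placed on $F$ in \cite[Theorem 3.1]{CRS} hold at each $x_0\in X$. Our structure theorems need only quasilinearity, which is weaker by part (a) of the next lemma. Both parts are of a classical kind, compare \cite{CHS,TP}, and are proved in the appendix.

\begin{lemma}\label{lem:scalar}
Let $\vp:X\to\R$ be l.s.c.\ on segments.

(a) If $\vp$ is pseudoconvex and pseudoconcave, then it is quasiconvex and quasiconcave.

(b) If $\vp$ is quasiconvex and quasiconcave and $\vp(0)<\vp(d)$, then $\vp=g\circ a$ for a unique $a\in X'$ with $a(d)=1$ and a unique nondecreasing $g:\R\to\R$.
\end{lemma}

Let $F$ be quasilinear and nontrivial. Our conclusions are invariant under translations of $X$, so we assume that $F(0)\ll F(d)$ for some $d\in X$. By \eqref{eq:ll} and Lemma \ref{lem:scalar},
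\begin{equation}\label{eq:ridge}
\vp_w(x)=g_w(a_w(x)),\qquad a_w(d)=1,\qquad g_w(s)=\vp_w(sd),
\end{equation}
with $g_w$ nondecreasing. By compactness,
\begin{equation}\label{eq:m}
m:=\min_{w\in W^*}\bigl(g_w(1)-g_w(0)\bigr)>0.
\end{equation}
We call $a_w$ the \emph{direction} of $w$. Because $a_w(d)=1$, two distinct directions are linearly independent, and so are three noncollinear ones.

\begin{definition}
The \emph{rank} of $F$ is the codimension, finite or $\infty$, of the subspace
\[
N_F=\{u\in X: F(x+su)+C=F(x)+C\text{ for all }x\in X,\ s\in\R\}.
\]
\end{definition}

In the situation \eqref{eq:ridge} no $g_w$ is constant, so $N_F=\bigcap_w\ker a_w$. The rank is therefore the dimension of the span of the directions.

\begin{definition}
$F$ is a \emph{shadow system} if there are a linear map $T:X\to Y$ and a convex set $K\subseteq Y\times[0,\infty)$ such that \eqref{eq:shadow} holds for all $x\in X$.
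\end{definition}

\begin{remark}\label{rem:shadow}
For a shadow system,
\[
\vp_w(x)=\inf_{(y,\mu)\in K}\bigl(w(y)+\mu\,w(Tx)\bigr)
\]
is a nondecreasing function of $w(Tx)$. Hence $F$ is quasilinear. If $F$ is also nontrivial, then $w\circ T$ is a positive multiple of $a_w$.

Any nonempty compact convex $K_0\subseteq Y\times(0,\infty)$ gives a pseudolinear example $F(x)=\{y+\mu Tx:(y,\mu)\in K_0\}$. Indeed, the difference quotients of $s\mapsto\min_{K_0}(w(y)+\mu s)$ are bounded below by a positive constant.
\end{remark}

\begin{lemma}\label{lem:local}
Let $F$ be quasilinear and nontrivial.

(a) For each $x\in X$, the function $w\mapsto a_w(x)$ is continuous.

(b) Each $v\in W^*$ has a convex neighborhood $V$ in $W^*$ such that $a_w\in[a_{w_0},a_{w_1}]$ whenever $w_0,w_1\in V$ and $w\in[w_0,w_1]$.
\end{lemma}

\begin{proof}
(a) Fix $v\in W^*$ and $k>0$, and put $u=x-a_v(x)d$. Then $\vp_v(\pm ku)=\vp_v(0)<\vp_v(d)$. For $w$ near $v$ we still have $\vp_w(\pm ku)<\vp_w(d)$, so $\pm k\,a_w(u)<1$. This says that $|a_w(x)-a_v(x)|<1/k$.

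(b) Choose $\rho\in\R$ and a convex neighborhood $V$ of $v$ on which $\vp_w(0)<\rho<\vp_w(d)$. Let $w_0,w_1\in V$ and $w\in[w_0,w_1]$, and suppose that $a_{w_i}(u)\ge0$ for $i=0,1$. For every $k>0$ we have $\vp_{w_i}(d+ku)>\rho$. Concavity in the weight gives
\[
\vp_w(d+ku)>\rho>\vp_w(0).
\]
Thus $1+k\,a_w(u)>0$ for all $k>0$, and so $a_w(u)\ge0$. By Farkas' lemma, $a_w$ is a nonnegative combination of $a_{w_0}$ and $a_{w_1}$. Evaluation at $d$ shows that the coefficients sum to $1$.
\end{proof}

Lemma \ref{lem:local} still allows the direction to pause on part of a segment and then move along a different line. Once this has been excluded, the following result applies. It is a variant of the representation theorem of \cite{BGSS} and is proved in the appendix.

\begin{proposition}\label{prop:proj}
Let $a_w\in X'$, $w\in W^*$, satisfy $a_w(d)=1$, with $w\mapsto a_w(x)$ continuous for each $x$. Suppose that $w\mapsto a_w$ maps each segment $[w_0,w_1]$ either to a point or bijectively onto $[a_{w_0},a_{w_1}]$. If the $a_w$ are not collinear, there is $\lambda:W^*\to(0,\infty)$ such that $w\mapsto\lambda(w)a_w$ is affine.
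\end{proposition}

\section{Main results}

\subsection{Turning laws and concavity}

Let $\mathcal D$ be the set of $\alpha\in C^1[0,1]$ such that
\[
\alpha(0)=0,\qquad\alpha(1)=1,\qquad\alpha'>0,\qquad\log\alpha'\in H^1(0,1).
\]
Here $H^1(0,1)$ is the space of absolutely continuous functions with square integrable derivative.

\begin{theorem}\label{thm:turn}
Let $F$ be quasilinear and nontrivial, let $w_0,w_1\in W^*$, and put $w_t=(1-t)w_0+tw_1$. Then either $a_{w_t}$ is independent of $t\in[0,1]$, or $a_{w_0}\ne a_{w_1}$ and
\begin{equation}\label{eq:turn}
a_{w_t}=a_{w_0}+\alpha(t)(a_{w_1}-a_{w_0})
\end{equation}
for some $\alpha\in\mathcal D$. In the second case, $g_{w_t}$ is concave for every $t\in[0,1]$.
\end{theorem}

We call $\alpha$ the \emph{turning law} of the segment.

\begin{proof}
\emph{Step 1: localization.} It suffices to treat segments contained in one of the neighborhoods of Lemma \ref{lem:local}(b). Indeed, any segment is covered by finitely many such subsegments, consecutive ones overlapping in a nondegenerate interval. If the assertion holds on each, the overlaps force the same alternative on all of them. In the second alternative they also force the same line of directions and the same orientation. The assertion then holds on the whole segment.

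So let the segment lie in such a neighborhood. If $a_{w_0}=a_{w_1}$, the direction is constant. Otherwise Lemma \ref{lem:local}, applied also to subsegments, gives \eqref{eq:turn} with $\alpha$ continuous and nondecreasing, $\alpha(0)=0$ and $\alpha(1)=1$. The functionals $a_{w_0}$ and $a_{w_1}-a_{w_0}$ are independent, so they take any prescribed pair of values $(\xi,\zeta)$. Consequently
\begin{equation}\label{eq:conc}
t\mapsto g_{w_t}(\xi+\zeta\alpha(t))\quad\text{is concave for all }\xi,\zeta\in\R.
\end{equation}

\emph{Step 2: a three-point inequality.} For a smooth $\chi\ge0$ with compact support, put
\[
G(t,s)=\int_\R g_{w_t}(s-\tau)\chi(\tau)\,d\tau .
\]
Integrating \eqref{eq:conc} over translates of $\xi$ shows that $t\mapsto G(t,\xi+\zeta\alpha(t))$ is concave.

Let $\delta>0$ and $t\pm\delta\in[0,1]$. Put $\Delta_-=\alpha(t)-\alpha(t-\delta)$ and $\Delta_+=\alpha(t+\delta)-\alpha(t)$. If these are not both zero, set
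\[
\eta=\frac{\Delta_--\Delta_+}{\Delta_-+\Delta_+}\in[-1,1].
\]
Given $s,\sigma\in\R$, choose $\xi,\zeta$ with $\xi+\zeta\alpha(t\pm\delta)=s\pm\sigma$. Then $\xi+\zeta\alpha(t)=s+\eta\sigma$, and therefore
\begin{equation}\label{eq:three}
G(t-\delta,s-\sigma)+G(t+\delta,s+\sigma)\le2\,G(t,s+\eta\sigma).
\end{equation}

\emph{Step 3: an estimate for $\eta$.} Take $\chi\ge1$ on $[-2,2]$. By \eqref{eq:m},
\[
\partial_sG(t,0)=\int\chi(-\tau)\,dg_{w_t}(\tau)\ge m .
\]
By compactness of the values and upper Hausdorff continuity, $w_0$ and $w_1$ are bounded on $\bigcup_{|s|\le R}F(sd)$ for each $R$. Hence $g_{w_t}(s)$ is bounded and Lipschitz in $t$, uniformly for $|s|\le R$. Letting the $s$-derivatives fall on $\chi$, we find $M\ge m$ such that $G(\cdot,0)$ and $\partial_sG(\cdot,0)$ are $M$-Lipschitz and $|\partial_s^2G|\le M$ on $[0,1]\times[-1,1]$.

Put
\[
D=2G(t,0)-G(t-\delta,0)-G(t+\delta,0),
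\]
which is nonnegative since $G(\cdot,0)$ is concave. Taylor's formula in \eqref{eq:three}, with $s=0$ and $|\sigma|\le1$, gives
\[
-2\eta\sigma\,\partial_sG(t,0)\le D+2M\delta|\sigma|+2M\sigma^2\le D+M\delta^2+3M\sigma^2 .
\]
The choice $\sigma=-m\eta/(3M)$ yields
\begin{equation}\label{eq:eta}
\frac{m^2}{3M}\,\eta^2\le D+M\delta^2 .
\end{equation}
If $\Delta_-=\Delta_+=0$, we set $\eta=0$, and \eqref{eq:eta} remains true.

\emph{Step 4: regularity of $\alpha$.} Apply \eqref{eq:eta} with $\delta=1/n$ and $t=i/n$ for $1\le i<n$, and write $\eta_i,D_i$ for the resulting quantities. The sum of the $D_i$ telescopes:
\[
\sum_iD_i=\bigl[G(\tfrac1n,0)-G(0,0)\bigr]-\bigl[G(1,0)-G(1-\tfrac1n,0)\bigr]\le\frac{2M}n .
\]
Hence
\begin{equation}\label{eq:energy}
\sum_{i=1}^{n-1}\eta_i^2\le\frac{9M^2}{m^2n}.
\end{equation}
For large $n$ we thus have $|\eta_i|\le1/2$ for all $i$. The increments $\Delta_i=\alpha(i/n)-\alpha((i-1)/n)$ sum to $1$. A zero increment next to a positive one would give $|\eta_i|=1$, so all increments are positive. Moreover,
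\[
\Bigl|\log\frac{\Delta_{i+1}}{\Delta_i}\Bigr|=\log\frac{1+|\eta_i|}{1-|\eta_i|}\le3|\eta_i| .
\]

Let $f_n$ be the piecewise linear interpolant of the values $f_n(i/n)=\log(n\Delta_i)$, $1\le i\le n$, extended as a constant to $[0,1/n]$. By \eqref{eq:energy},
\[
\int_0^1(f_n')^2\le 81M^2/m^2 .
\]
The numbers $n\Delta_i$ have mean $1$, so $f_n$ has a zero. Thus $(f_n)$ is bounded in $H^1(0,1)$, and a subsequence converges uniformly to some $f\in H^1(0,1)$. Passing to the limit in
\[
\alpha(k/n)=\frac1n\sum_{i=1}^k\exp f_n(i/n)
\]
gives $\alpha(t)=\int_0^t\exp f$. Therefore $\alpha\in\mathcal D$.

\emph{Step 5: concavity.} Now let $\chi$ be any kernel as in Step 2, and let $0<t<1$. Since $\alpha'(t)>0$, we have $\eta\to0$ as $\delta\downarrow0$. As $G$ is continuous in each variable, \eqref{eq:three} shows that $G(t,\cdot)$ is midpoint concave, hence concave.

Letting $\chi$ run through an even approximate identity, we see that $s\mapsto\frac12(g_{w_t}(s-)+g_{w_t}(s+))$ is concave on $\R$, hence continuous. So the monotone function $g_{w_t}$ has no jumps and is concave. The cases $t=0$ and $t=1$ follow by continuity in the weight.
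\end{proof}

\begin{theorem}\label{thm:concave}
Let $F$ be quasilinear, nontrivial and of rank at least $2$. Then every $\vp_w$ is concave. Equivalently,
\[
F((1-t)x+tx')\subseteq(1-t)F(x)+tF(x')+C
\]
for all $x,x'\in X$ and $t\in[0,1]$.
\end{theorem}

\begin{proof}
For each $w$ there is $w'$ with $a_{w'}\ne a_w$. Apply Theorem \ref{thm:turn} to $[w,w']$ and use \eqref{eq:ridge}. The equivalence with the inclusion follows by separation, as in \eqref{eq:dual}.
\end{proof}

\begin{remark}\label{rem:one}
In rank $1$ all directions equal one functional $a$. Then $F(x)+C=F(a(x)d)+C$, and the sets $F(sd)+C$ shrink as $s$ increases. Conversely, every $F$ of this form is quasilinear. Concavity can fail in rank $1$, as $F(x)=\{\exp(a(x))\,e\}$ shows.
\end{remark}

\subsection{Shadow systems}

\begin{proposition}\label{prop:lift}
Let $F$ be quasilinear, nontrivial and of rank at least $2$. Suppose that $A_w=\lambda(w)a_w$ is affine in $w$ for some $\lambda:W^*\to(0,\infty)$. Then $F$ is a shadow system, with $K$ closed and $w\circ T=A_w$ for all $w\in W^*$.
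\end{proposition}

\begin{proof}
\emph{Step 1: continuity.} The function $\lambda(w)=A_w(d)$ is affine. Hence, for $w,z\in W^*$,
\[
\lambda(w)\,(a_w-a_{(w+z)/2})=\lambda(z)\,(a_{(w+z)/2}-a_z).
\]
Given $v\in W^*$, choose $z$ with $a_z\ne a_v$, and then $x$ with $a_v(x)\ne a_{(v+z)/2}(x)$. Evaluating the identity at $x$ and using Lemma \ref{lem:local}(a) shows that $\lambda$ is continuous at $v$.

The function $g_w(s)$ is continuous in $w$. It is monotone in $s$ and, by Theorem \ref{thm:concave}, continuous in $s$. It is therefore jointly continuous. So is
\[
\gamma(w,s)=g_w(s/\lambda(w)),
\]
and we have $\vp_w(x)=\gamma(w,A_w(x))$.

\emph{Step 2: $\gamma$ is concave on $W^*\times\R$.} Take two points $(w_0,s_0)$ and $(w_1,s_1)$, and let $(w_t,s_t)$ be their convex combinations. If $a_{w_0}\ne a_{w_1}$, there is $x$ with $A_{w_i}(x)=s_i$ for $i=0,1$. Then $\gamma(w_t,s_t)=\vp_{w_t}(x)$ is concave in $t$.

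If $a_{w_0}=a_{w_1}$, choose $z$ with $a_z\ne a_{w_1}$ and replace $w_1$ by $(1-\varepsilon)w_1+\varepsilon z$. The first case applies, and we let $\varepsilon\downarrow0$.

\emph{Step 3: construction of $T$.} Let $X_0$ be the subspace of those $u\in X$ for which some $y\in Y$ satisfies $w(y)=A_w(u)$ for all $w\in W^*$. We show that $X_0=X$. The map $T$ can then be defined on a Hamel basis.

Fix weights $v_+,v_-$ with distinct directions. The vectors $u$ with $A_{v_+}(u)>0>A_{v_-}(u)$ form a nonempty algebraically open set, so they span $X$. It suffices to show that each such $u$ lies in $X_0$.

Let $P\subseteq W^*$ be a polytope containing $v_+$ and $v_-$. Some point $v$ in the relative interior of $P$ satisfies $A_v(u)=0$. By Step 2 there are an affine function $\ell$ on $P$ and a number $\mu$ with
\[
\gamma(w,s)\le\ell(w)+\mu s\quad\text{on }P\times\R,\qquad\gamma(v,0)=\ell(v).
\]
Taking $w=v$ and $s=\pm\lambda(v)$ gives
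\[
\frac{g_v(1)-g_v(0)}{\lambda(v)}\le\mu\le\frac{g_v(0)-g_v(-1)}{\lambda(v)} .
\]
By \eqref{eq:m} and Step 1, $\mu$ lies in a compact interval $J\subset(0,\infty)$ that does not depend on $P$.

For $x\in\{0,u\}$, the affine function $\ell_x(w)=\ell(w)+\mu A_w(x)$ majorizes $\vp_w(x)$ on $P$, with equality at $v$. The minimax theorem for a continuous biaffine function on a product of compact convex sets gives
\[
\min_{y\in F(x)}\max_{w\in P}\bigl(w(y)-\ell_x(w)\bigr)=\max_{w\in P}\bigl(\vp_w(x)-\ell_x(w)\bigr)=0 .
\]
Let $y_x\in F(x)$ attain the minimum. The affine function $w\mapsto w(y_x)-\ell_x(w)$ is nonpositive on $P$ and nonnegative at the relative interior point $v$. It therefore vanishes on $P$.

It follows that $y=(y_u-y_0)/\mu$ satisfies $w(y)=A_w(u)$ for all $w\in P$. This point belongs to the compact set
\[
Q=\{(y'-y'')/\mu: y'\in F(u),\ y''\in F(0),\ \mu\in J\}.
\]
Since $P$ was arbitrary, the closed sets $\{y\in Q:w(y)=A_w(u)\}$, $w\in W^*$, have the finite intersection property. They have a common point, so $u\in X_0$.

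\emph{Step 4: construction of $K$.} The set
\[
K=\{(y,\mu)\in Y\times[0,\infty): w(y)+\mu s\ge\gamma(w,s)\text{ for all }(w,s)\in W^*\times\R\}
\]
is closed and convex. If $(y,\mu)\in K$, then taking $s=w(Tx)$ and using \eqref{eq:dual} gives $y+\mu Tx\in F(x)+C$.

Conversely, let $y'\in F(x)+C$ and put
\[
\theta(\tau)=\max_{w\in W^*}\bigl(\gamma(w,w(Tx)+\tau)-w(y')\bigr),\qquad\tau\in\R .
\]
This function is finite by Step 1 and concave by Step 2. It is nondecreasing, and $\theta(0)\le0$. A supergradient $\mu\ge0$ at $0$ thus satisfies $\theta(\tau)\le\mu\tau$ for all $\tau$. This means that $(y'-\mu Tx,\mu)\in K$, and \eqref{eq:shadow} follows.
\end{proof}

\begin{theorem}\label{thm:shadow}
Let $F$ be nontrivial and of rank at least $3$. Then $F$ is quasilinear if and only if it is a shadow system. In particular, if $F$ is pseudolinear, it is a shadow system.
\end{theorem}

\begin{proof}
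Shadow systems are quasilinear by Remark \ref{rem:shadow}. If $F$ is quasilinear, its directions are not collinear, and they satisfy the other hypotheses of Proposition \ref{prop:proj} by Lemma \ref{lem:local}(a) and Theorem \ref{thm:turn}. Now apply Proposition \ref{prop:lift}.
\end{proof}

The Minty principle is also proved in \cite[Corollary 3.3]{CRS} for $C$-convex functions, that is, functions with convex scalarizations, and it is applied to vector optimization in \cite[Corollary 3.4]{CRS}. In both settings the structure is simpler still.

\begin{corollary}
Let $F$ be quasilinear, nontrivial and of rank at least $2$. If $F$ is $C$-convex or single-valued, there is a linear $T:X\to Y$ with
\[
F(x)+C=F(0)+Tx+C\qquad\text{for all }x\in X.
\]
\end{corollary}

\begin{proof}
If $F$ is single-valued, $-F$ satisfies the same hypotheses. In both cases, therefore, Theorem \ref{thm:concave} shows that the scalarizations are affine. So $\vp_w(x)=\vp_w(0)+A_w(x)$, where $A_w$ is a positive multiple of $a_w$. The function $A_w(x)=\lim_{k\to\infty}\vp_w(kx)/k$ is concave in $w$, and so is $A_w(-x)=-A_w(x)$. Hence $A_w$ is affine in $w$. Proposition \ref{prop:lift} provides $T$, and \eqref{eq:dual} gives the formula.
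\end{proof}

\subsection{Rank two and sharpness}

If $C$ is a half-space, then $W^*$ is a single point and nontrivial quasilinear functions have rank $1$. In this subsection $C$ is not a half-space. We can then fix $p\in Y$ with
\begin{equation}\label{eq:p}
\{w(p):w\in W^*\}=[0,1].
\end{equation}
Let $\phi:\R^n\times[0,1]\to\R$ be concave in its last variable $t$, with $\phi$ and $\partial_t\phi$ continuous. Then
\begin{equation}\label{eq:real}
F(x)=\conv\{\phi(x,\tau)\,e+\partial_t\phi(x,\tau)\,(p-\tau e):\tau\in[0,1]\}
\end{equation}
is Hausdorff continuous, with compact convex values in the plane spanned by $e$ and $p$. A concave $C^1$ function is the minimum of its tangents, so $\vp_w(x)=\phi(x,w(p))$.

\begin{theorem}\label{thm:two}
Every $\alpha\in\mathcal D$ is a turning law of a nontrivial pseudolinear function $F$ of rank $2$ on $\R^2$. This function is a shadow system only if $\alpha$ is a quotient of two affine functions.
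\end{theorem}

\begin{proof}
Put $\kappa=(\log\alpha')'\in L^2(0,1)$, and choose $\psi$ with
\[
\psi'(t)=\alpha'(t)\int_0^t\frac{\kappa(\tau)^2}{4\alpha'(\tau)}\,d\tau .
\]
Define
\[
\phi(x,t)=-\exp\bigl(\psi(t)-x_1-\alpha(t)x_2\bigr).
\]
The function $\beta=\psi'-x_2\alpha'$ is absolutely continuous, and $\beta'=\kappa\beta+\kappa^2/4$ almost everywhere. Hence $\partial_t\phi=\beta\phi$ is absolutely continuous in $t$, and
\[
\partial_t^2\phi=(\beta^2+\beta')\,\phi=(\beta+\kappa/2)^2\,\phi\le0
\]
almost everywhere. So $\phi$ is concave in $t$, and \eqref{eq:real} defines $F$.

Each scalarization is a smooth function, with positive derivative, of
\[
a_w(x)=x_1+\alpha(w(p))\,x_2 .
\]
Thus $F$ is pseudolinear, nontrivial with $d=(1,0)$, and of rank $2$. A segment with $w_0(p)=0$ and $w_1(p)=1$ has turning law $\alpha$. If $F$ is a shadow system, Remark \ref{rem:shadow} gives $\alpha(t)=w_t(T(0,1))/w_t(T(1,0))$.
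\end{proof}

By Theorems \ref{thm:turn} and \ref{thm:two}, the possible turning laws are exactly the elements of $\mathcal D$. For instance, $(t+t^2)/2$ occurs, although not for a shadow system, while $t^2$ never occurs. Two further examples show that the standing hypotheses are needed.

\begin{example}
Let $b_1,\dots,b_n\ge0$ be nonzero smooth functions with disjoint compact supports in $(0,1)$. For large $M$, the function
\[
\phi(x,t)=-Mt^2+\sum_{i=1}^n b_i(t)\arctan x_i
\]
is concave in $t$. The corresponding $F$ is pseudolinear and has rank $n$, but some of its scalarizations are not concave. Here $\phi(\cdot,0)$ is constant, so every point is a weak minimizer. Thus nontriviality cannot be omitted.
\end{example}

\begin{example}
Let $Y=\R^3$ and $C=\R^3_+$. On the half-space $x_3>0$, the injective map $x\mapsto(x_1/x_3,\,x_2/x_3,\,1/x_3)$ is nontrivial, and its scalarizations are linear-fractional, hence pseudolinear. Its third component is not concave. So Theorems \ref{thm:concave} and \ref{thm:shadow} fail if the domain is only a half-space.
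\end{example}

\subsection{Weak minimizers and variational inequalities}

The objective must be defined on all of $X$, but the feasible set can be any convex subset.

\begin{corollary}\label{cor:vi}
Let $F$ be pseudolinear and nontrivial, of any rank. There is a linear map $T:X\to Y$ such that
\[
F(x)\ll F(x')\iff Tx'-Tx\in\Int C .
\]
For every convex $S\subseteq X$ and $x_0\in S$, the following are equivalent.
\begin{enumerate}
\item[(i)] $x_0$ is a weak minimizer of $F$ on $S$.
\item[(ii)] $x_0$ is weakly efficient for $T$ on $S$.
\item[(iii)] $x_0$ minimizes some $\vp_w$ on $S$.
\item[(iv)] There is $w\in W^*$ with $\vp_w^\downarrow(x_0,x-x_0)\ge0$ for all $x\in S$.
\item[(v)] There is $w\in W^*$ with $\vp_w^\downarrow(x,x_0-x)\le0$ for all $x\in S$.
\end{enumerate}
\end{corollary}

\begin{proof}
Each $g_w$ is strictly increasing. Otherwise it would be constant on an open interval, where its Dini derivatives vanish. As $g_w$ is not constant on $\R$, this would contradict pseudoconvexity or pseudoconcavity. By \eqref{eq:ll}, therefore, $F(x)\ll F(x')$ holds if and only if $a_w(x'-x)>0$ for all $w$.

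We choose $T$ so that the families $\{w\circ T\}_{w\in W^*}$ and $\{a_w\}_{w\in W^*}$ generate the same open rays. In rank $1$ take $Tx=a(x)e$. In rank at least $3$ use Theorem \ref{thm:shadow} and Remark \ref{rem:shadow}. In rank $2$ the directions form a compact segment $[b_0,b_1]$ by Lemma \ref{lem:local}(a). With $p$ as in \eqref{eq:p}, take
\[
Tx=b_0(x)(e-p)+b_1(x)p .
\]
This proves the first assertion and the equivalence of (i) and (ii).

Condition (ii) says that the convex set $T(S-x_0)$ misses $-\Int C$. By separation, this holds if and only if some $w\circ T$ is nonnegative on $S-x_0$. Equivalently, some $a_w$ is nonnegative there, which is (iii). Finally, $\vp_w^\downarrow(x,u)$ has the same sign as $a_w(u)$, so (iv) and (v) express the same condition.
\end{proof}

In the Stampacchia and Minty inequalities of \cite{CRS} the weight may depend on $x$, whereas in (iv) and (v) one weight serves for all $x$. For finitely many differentiable pseudolinear objectives, efficiency is characterized in \cite{CC} through the gradients at the point being tested. Here a single operator $T$ serves for all points and all convex feasible sets.

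\section{Conclusion}

Let $F$ have compact convex values, satisfy the hypotheses of \cite[Theorem 3.1]{CRS} at every point of $X$, and be nontrivial. Its structure is governed by its rank.
\begin{itemize}
\item In rank $1$, the sets $F(x)+C$ form a nested family indexed by one linear functional.
\item In rank $2$, the scalarizations are concave, the possible turning laws are exactly the elements of $\mathcal D$, and $F$ need not be a shadow system.
\item In rank at least $3$, $F$ is a shadow system.
\end{itemize}
In all three cases, the weak minimizers are the weakly efficient points of a linear map. We have not parametrized all functions of rank $2$ with a given turning law, and we have not classified pseudolinear set-valued functions on proper convex subsets of $X$.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:scalar}]
(a) Restrict $\vp$ to a segment, parametrized by $[0,1]$. Suppose that $\vp(c)>\max\{\vp(0),\vp(1)\}$. By lower semicontinuity, the same inequality holds on a nondegenerate compact interval $J\subset(0,1)$. Let $b$ minimize $\vp$ on $J$. The lower Dini derivative at $b$ in a direction pointing into $J$ is nonnegative. This contradicts pseudoconvexity, applied to the endpoint of $[0,1]$ lying in that direction. Hence $\vp$ is quasiconvex.

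If quasiconcavity fails on the segment, we may assume that $\vp(c)<\vp(0)\le\vp(1)$, where $c$ minimizes $\vp$ on $[0,1]$. By quasiconvexity, $\vp$ is nonincreasing on $[0,c]$. Pseudoconvexity at $0$ gives $b\in(0,c)$ with $\vp(b)<\vp(0)\le\vp(1)$. Pseudoconcavity then gives $\vp^\downarrow(b,1-b)>0$, a contradiction.

(b) Suppose that $L_\rho=\{\vp\le\rho\}$ is neither empty nor $X$. Then $L_\rho$ and its complement are convex, and the complement is algebraically open. By separation, $L_\rho=\{b\le\sigma\}$ for some nonzero $b\in X'$ and some $\sigma\in\R$. These half-spaces are nested, so their functionals are positive multiples of one functional $a$. Taking $\rho=\vp(0)$ shows that $a(d)>0$, and we normalize $a(d)=1$.

Now $a(x)\le a(x')$ implies $\vp(x)\le\vp(x')$. Thus $g(s)=\vp(sd)$ is nondecreasing and $\vp=g\circ a$. The half-space $L_{\vp(0)}$ determines $a$, which gives uniqueness.
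\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:proj}]
We write $b\parallel b'$ if $b$ is a positive multiple of $b'$.

\emph{Step 1: triangles.} This is the classical construction of a M\"obius net. Let $a_{v_1},a_{v_2},a_{v_3}$ be noncollinear. Then $v_1,v_2,v_3$ span a triangle, and the direction of its centroid is $\sum\mu_ia_{v_i}$ with all $\mu_i>0$. For $w=\sum t_iv_i$ in the triangle put $L_w=\sum t_i\mu_ia_{v_i}$. Call $w$ \emph{good} if $a_w\parallel L_w$. We claim that every point of the triangle is good.

If a line contains two good points $v\ne v'$, then $a_w$ lies in the span of $L_v$ and $L_{v'}$ for each point $w$ of the triangle on that line. Distinct lines give distinct planes. So a point of the triangle lying on two such lines is good.

In homogeneous barycentric coordinates, the vertices and $(1:1:1)$ are good. The rule just stated shows successively that the points
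\[
(1:1:0),\qquad(2:1:1),\qquad(2:1:0),\qquad(4:1:1)
\]
and their permutations are good. Hence the four triangles of the midpoint subdivision again have good vertices and good centroids. By iteration the good points are dense, and the claim follows by continuity.

\emph{Step 2: definition of $\lambda$.} If $a_v\ne a_w$, define $c(v,w)>0$ by
\[
a_{(v+w)/2}\parallel a_v+c(v,w)\,a_w .
\]
Then $c(w,v)=1/c(v,w)$. The identity
\begin{equation}\label{eq:cocycle}
c(v_1,v_2)\,c(v_2,v_3)=c(v_1,v_3)
\end{equation}
holds for noncollinear directions, since then $c(v_i,v_j)=\mu_j/\mu_i$ by Step 1. If the three directions are distinct but collinear, choose $z$ with $a_z$ off their line. Then $c(v_i,v_j)=c(v_i,z)c(z,v_j)$, and \eqref{eq:cocycle} follows again.

If $a_v=a_w$, put $c(v,w)=c(v,z)c(z,w)$ for any $z$ with $a_z\ne a_v$. Two choices of $z$ with different directions give the same value, by the cases of \eqref{eq:cocycle} already proved. Two choices with the same direction can be compared through a third.

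We now have $c(v,w)=c(v,z)c(z,w)$ whenever $a_z\notin\{a_v,a_w\}$. There are infinitely many directions, so \eqref{eq:cocycle} holds for all triples. Fix $v_0$, and set $\lambda(w)=c(v_0,w)$ and $A_w=\lambda(w)a_w$. Then
\begin{equation}\label{eq:mid}
a_{(v+w)/2}\parallel A_v+A_w\qquad\text{whenever }a_v\ne a_w .
\end{equation}

\emph{Step 3: $A$ is affine.} Let $w_t=(1-t)w_0+tw_1$. Suppose first that $a_{w_0}\ne a_{w_1}$. Choose $z$ with $a_z$ off the line through these directions. Apply Step 1 to $w_0,w_1,z$, and rescale $L$ so that $L_z=A_z$. By \eqref{eq:mid},
\[
A_z+A_{w_t}\parallel A_z+L_{w_t}.
\]
Both $A_{w_t}$ and $L_{w_t}$ are multiples of $a_{w_t}$, which is independent of $A_z$. Hence $A_{w_t}=L_{w_t}$, and this is affine in $t$.

Suppose next that $a_{w_0}=a_{w_1}$, and let $0<t<1$. Choose $z$ with $a_z\ne a_{w_0}$, and put $z'=(z+(1-t)w_0)/(2-t)$. Then $a_{z'}\ne a_{w_1}$ and $z+w_t=(2-t)z'+tw_1$. The first case, applied to $[z,w_t]$, $[z',w_1]$ and $[z,w_0]$, gives
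\[
A_z+A_{w_t}=(2-t)A_{z'}+tA_{w_1}=A_z+(1-t)A_{w_0}+tA_{w_1}.\qedhere
\]
\end{proof}

\end{document}
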